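# Over-parameterization Keeps SGD Out of Sharp Minima: A First-Moment Law for Single Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability theory of stochastic gradient descent (SGD) predicts that the algorithm converges only to minima of sharpness at most $2/\eta$. This prediction rests on mean-square stability, which a converging run need not have, and in general it is false. We prove that over-parameterization restores it. Suppose that, at a global minimum, the model gradients of the $n$ examples are linearly independent and satisfy a coupling condition and a non-resonance condition. Then SGD can converge to that minimum only if the first absolute moment of the linearized dynamics grows by a factor of at most $1+o(1)$ per step, as $n\to\infty$. Consequently such limits of nonlinear SGD almost surely have sharpness at most $(2+o(1))/\eta$, and the batch size bounds the sums of their leading Hessian eigenvalues. We assume no data distribution, no spectral decay and no bound on the condition number. The exponent one cannot be replaced by any larger exponent.

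## 1 Introduction

An over-parameterized model has many solutions with zero training loss. Wu, Ma and E [1] asked which of them SGD can reach with learning rate $\eta$ and batch size $B$. Their answer was the minima at which the linearized dynamics has bounded second moments. It led them to a diagram in which $\eta$ limits the sharpness, while $\eta$ and $B$ together limit the non-uniformity. Much of the later theory of flatness and generalization starts from the same premise [2–6].

However, a run can converge while its moments explode. What governs a single run is a Lyapunov exponent [7], and a negative exponent puts no bound on the sharpness, even in one dimension. So the correct criterion does not imply flatness, and the criterion that implies flatness is not necessary for convergence. This leaves the original question open: must the minimum that SGD actually finds be flat?

We show that, under mild conditions, it must, and that the reason is over-parameterization itself. When each example has directions of its own in parameter space, rare large excursions are recorded in those directions and accumulate. This turns growth of the first moment into almost sure growth.

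Section 2 shows the effect in a small model. Section 3 states the general theorem, and Section 4 derives the selection rules. The proofs are in the appendices.

## 2 The Mechanism of Repulsion

Take $\eta=B=1$ and $f_i(z)=\frac12a_iz^2$. Each step multiplies $z$ by $1-a_i$ for a random $i$. Let half of the $a_i$ equal $0.9$ and half equal $5$. The multipliers are $0.1$ and $-4$, so SGD converges almost surely, although the sharpness is $2.95>2$. By moving the first value closer to $1$, we can make the second as large as we like.

Now give each example a private parameter:
$$f_i(z,w)=\tfrac12\big(\sqrt{a_i}\,z+\sqrt\varepsilon\,w_i\big)^2,\qquad w\in\mathbb R^n. \tag{1}$$
The Hessians change by only $O(\sqrt\varepsilon)$. Yet for large $n$, SGD now diverges almost surely, however small $\varepsilon>0$ is.

**Heuristic picture.** The vector $w$ relaxes at a rate proportional to $\varepsilon$ and keeps perturbing $z$. A perturbation is amplified by a factor $u$ with probability about $u^{-\alpha}$, where $\frac1n\sum_i|1-a_i|^\alpha=1$ [10]. Here $\alpha\approx0.28$.

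An amplification of order $1/\varepsilon$ changes $w$ by an amount comparable to $w$ itself. When $\alpha<1$, this happens long before $w$ has relaxed. The change falls on a few random coordinates among $n$, so it tends to increase $\|w\|_1$. This suggests that the threshold is $\alpha=1$.

**Exact statement.** Let $M=\frac1n\sum_i|1-a_i|$.

**Proposition 1.** *Fix $\chi\ge2$, and suppose $a_i\in[1/\chi,\chi]$ and $|1-a_i|\ge1/\chi$ for all $i$. Run SGD on (1) with $\eta=B=1$, from any point of positive loss.*

*(a) If $M<1$, then for all sufficiently small $\varepsilon>0$ the loss tends to zero almost surely.*

*(b) If $n\ge n_0(\chi)$ and $M>1+C_\chi\frac{\log\log n}{\log n}$, then for every $0<\varepsilon\le\frac1{2\chi}$ the loss tends to infinity almost surely.*

The proof is in Appendix C. We next show that the instability in (b) is a general phenomenon.

## 3 Stability Analysis of a Single Run

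Let $f=\frac1n\sum_if_i$ and $f_i=\frac12|r_i|^2$, where $r_i:\mathbb R^d\to\mathbb R^k$ is the residual of example $i$. SGD is the iteration
$$x_{t+1}=x_t-\frac\eta B\sum_{i\in S_{t+1}}\nabla f_i(x_t).$$
The batches $S_t$ are uniform $B$-subsets of $\{1,\dots,n\}$, independent of each other and of $x_0$. We write $\mathbb E_i$ for the average over examples.

**Definition 1.** A zero $x^*$ of $f$ is an *over-parameterized minimum* if $r=(r_1,\dots,r_n)$ is $C^1$ near $x^*$ and its Jacobian $J$ at $x^*$ has rank $nk$.

For a smooth model and almost every choice of labels, all zeros of $f$ are of this kind, by Sard's theorem [7, 13]. The Hessian of $f_i$ at $x^*$ is $H_i=J_i^\top J_i$. Its range $E_i$ has dimension $k$, and the sum
$$W=E_1\oplus\dots\oplus E_n$$
is direct. Put $H=\mathbb E_iH_i$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. As in [1], the *sharpness* is $a=\lambda_1$ and the *non-uniformity* is $s=\|\mathbb E_iH_i^2-H^2\|^{1/2}$.

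**Definition 2.** The minimum $x^*$ is *repelling* if it has a neighborhood $U$ that SGD almost surely leaves from every $x_0\in U$ with $f(x_0)>0$. It is *attracting* if, for every neighborhood $U$, the probability of staying in $U$ and converging to a zero of $f$ tends to one as $x_0\to x^*$.

### 3.1 The first-moment law

Let $H_S=\frac1B\sum_{i\in S}H_i$ and $A_S=I-\eta H_S$, acting on $W$. Let $P_t=A_{S_t}\cdots A_{S_1}$. By submultiplicativity, the limits
$$\gamma=\lim_t\tfrac1t\,\mathbb E\log\|P_t\|,\qquad \rho_p=\lim_t\big(\mathbb E\|P_t\|^p\big)^{1/t}$$
exist, and $\mathbb E\|P_t\|^p\ge\rho_p^t$. Here $\gamma$ is the Lyapunov exponent. Mean-square stability requires $\rho_2\le1$.

**Definition 3.** Let $L=\max_i\|H_i\|$. The *coupling constant* $\kappa\in[1,\infty]$ is the least number such that
$$\mathbb E_l\,|\langle y,H_ly'\rangle|\ge L/\kappa\qquad\text{for all unit vectors }y,y'\in E_1\cup\dots\cup E_n. \tag{2}$$
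The *resonance level* is $\omega=\max_S\log\max\{\|A_S\|,\|A_S^{-1}\|\}$, with $\omega=\infty$ if some $A_S$ is singular. We set
$$Q=\max\{2,\ \log n,\ B,\ k,\ \kappa,\ \omega\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $x^*$ be an over-parameterized minimum with $Q\le n^c$, and put*
$$\delta=(2\kappa)^{C\log Q/\log n}-1 .$$

*(a) If $\rho_1<1$, then $x^*$ is attracting.*

*(b) If $\rho_1>1+\delta$, then $x^*$ is repelling. Moreover, for each nonzero $x\in W$, $|P_tx|$ almost surely grows exponentially. In particular $\gamma>0$.*

*(c) The conclusions of (b) also hold if, for some $p\in[\frac12,1)$, we have $Q\le n^{c(1-p)}$ and $\rho_p\ge1+n^{-c(1-p)}$.*

Appendix A contains the proof. Part (a) is routine. Parts (b) and (c) are the new content. Jensen's inequality gives $\gamma\le\log\rho_1$, and the theorem is a converse for the sign of $\gamma$. No such converse holds for general products of random matrices.

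### 3.2 Remarks

**The exponent one is optimal.** For each $q>1$, Appendix C gives attracting over-parameterized minima with $n\to\infty$, with $B,k,\kappa,\omega$ bounded, and with $\rho_q$ above a fixed constant larger than one. So mean-square stability is not necessary, even approximately.

**The coupling condition.** For scalar outputs, let $K_{ij}=\langle\nabla r_i,\nabla r_j\rangle$ be the tangent kernel at $x^*$. Condition (2) reads
$$\mathbb E_l|K_{il}K_{lj}|\ge L\sqrt{K_{ii}K_{jj}}/\kappa .$$
It asks that any two examples be correlated with a common part of the data. If all $|K_{ij}|$ are within a factor $R$ of each other, then $\kappa\le R^2$. The smallest eigenvalue of $K$ may be arbitrarily close to zero.

**The resonance condition.** This only prevents a step from annihilating a direction almost exactly, or from expanding one enormously. Fix the Hessians and $u\ge1$. The matrices $H_S$ have at most $kBn^B$ nonzero eigenvalues in total. So the learning rates with $\max_S\|A_S^{-1}\|>e^u$ have $d\eta/\eta$-measure at most $3kBn^Be^{-u}$.

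Thus, for fixed $B,k,\kappa$ and $\eta L\le n$, we have $\delta=O(\log\log n/\log n)$ outside a set of learning rates of measure $O(1/n)$. More generally, $\delta\to0$ whenever $\kappa$ is bounded and $B,k,\omega$ are at most $n^{o(1)}$.

## 4 The Minima That SGD Selects

### 4.1 Limits are flat

**Theorem 2.** *For any initialization, the following holds almost surely. If SGD converges to an over-parameterized minimum with $Q\le n^c$, without landing on it in finitely many steps, then at that minimum $\rho_1\le1+\delta$ and*
$$\mathbb E\,\big|1-\eta\,v^\top H_Sv\big|\le1+\delta\qquad\text{for every unit vector }v, \tag{3}$$
$$\eta(\lambda_1+\dots+\lambda_m)\le2\min\{m,kB\}+m\delta\qquad\text{for every }m\le d. \tag{4}$$
*In particular $a\le(2+\delta)/\eta$. If $r$ is real analytic on $\mathbb R^d$ and $x_0$ has a density, the proviso about landing can be dropped.*

The proof is in Appendix B. The limit may depend on the run, and $Q$ and $\delta$ are evaluated at that limit.

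### 4.2 Learning rate and batch size

Inequality (4) separates the two hyper-parameters, as [1] predicted. The learning rate caps each eigenvalue at about $2/\eta$. The batch size caps the sum of the leading eigenvalues at about $2kB/\eta$. Along a sequence of problems with $\delta\to0$ and uniformly summable spectra of $\eta H$, this gives $\eta\operatorname{tr}H\le2kB+o(1)$.

For the non-uniformity, $H_i^2\preceq LH_i$ gives $s^2\le La$. Suppose $L\le R(\lambda_1+\dots+\lambda_m)$ for some $m\le1/\delta$. Then (4) yields
$$a\le\frac{2+\delta}\eta,\qquad s\le\frac{3\sqrt{RkB}}\eta .$$
Up to constants, this is the sharpness–non-uniformity diagram of [1], now for actual limits.

Some condition on $L$ is needed here. In Proposition 1, let a fraction $1/u$ of the $a_i$ equal $u/4$, with $u\ge 8$, and let the rest equal $0.9$. Then $M<1$, while $s$ grows like $\sqrt u/4$.

### 4.3 Two-layer ReLU networks

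Consider the network $u\mapsto b_0+\sum_l\alpha_l\sigma(w_l\cdot u+b_l)$, with $\sigma$ the ReLU, all parameters trained, and inputs $|u_i|\le1$. At a minimum where no pre-activation $z_{li}=w_l\cdot u_i+b_l$ vanishes,
$$K_{ij}=1+\sum_l\sigma(z_{li})\sigma(z_{lj})+(1+u_i\cdot u_j)\sum_l\alpha_l^2\sigma'(z_{li})\sigma'(z_{lj}).$$
Hence $1\le K_{ij}\le1+2|x^*|^2$, and $\kappa\le(1+2|x^*|^2)^2$. So the coupling condition holds at every width and for all such data.

For example, fix $B=1$, $\eta$ and a bound on $|x^*|$. For large $n$, Theorem 2 applies to all over-parameterized minima of this kind with $\min_i|1-\eta K_{ii}|\ge1/n$, and gives $\delta=O(\log\log n/\log n)$.

## 5 Related Work and Discussion

After [1], moment stability was developed by Ma and Ying [2], Wu, Wang and Su [3], and Dexter et al. [6]. Wu and Su [4] derived $\operatorname{tr}H\le2/\eta$ for $B=k=1$ from mean-square stability, and deduced generalization bounds. Mulayoff and Michaeli [5] found the exact mean-square threshold. These works start from a moment condition. We derive one from convergence.

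The closest work is that of Chemnitz and Engel [7]. For $B=k=1$ and under a regularity condition, they proved that the sign of $\gamma$ decides whether a minimum lies in the support of the limit of SGD. Their theorem does not relate that sign to sharpness, and Theorem 1 supplies this link. Our passage from linear to nonlinear dynamics (Appendix A.4) is a version of their result, proved here by a standard drift argument so as to cover general $B$ and $k$.

Ziyin et al. [8] studied Lyapunov exponents at saddles. Schmid and Murray [9] noted that, along a single direction, the Lyapunov threshold lies above $2/\eta$. Under our hypotheses that excess vanishes as $n$ grows.

Power-law excursions of random linear recursions go back to Kesten [10], and were studied for SGD in [11, 12]. The function $V$ in Appendix A.2 is a standard extremal function for random matrix products [14, 15]. Lemma 5 adapts to first moments the symmetry that underlies the mean-square theory [5]. The new step is to compare $V$ with an $\ell^1$-type norm built from the decomposition $W=\bigoplus_i E_i$.

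**Limitations.** The error $\delta$ decays only logarithmically and the constants are not optimized, so the result is asymptotic. The window $1\le\rho_1\le1+\delta$ is left undecided, and we do not claim that it always corresponds to a short interval of learning rates. Nearly orthogonal gradients, exactly decoupled outputs, momentum and random reshuffling are not covered.

## 6 Conclusion

In general, almost sure stability of SGD is much weaker than moment stability. At a well-coupled, non-resonant, over-parameterized minimum with many examples, it forces approximate stability of the moments up to order one, and of no higher order. This is enough to recover the ceiling $2/\eta$ and the separate role of the batch size for the minima that SGD actually finds.

## References

[1] L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS, 2018.

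[2] C. Ma, L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.

[3] L. Wu, M. Wang, W. Su. The alignment property of SGD noise and how it helps select flat minima: A stability analysis. NeurIPS, 2022.

[4] L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.

[5] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[6] G. Dexter et al. A precise characterization of SGD stability using loss surface geometry. arXiv:2401.12332.

[7] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.

[8] L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

[9] C. Schmid, J. M. Murray. Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473.

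[10] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 1973.

[11] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[12] L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.

[13] Y. Cooper. The loss landscape of overparameterized neural networks. arXiv:1804.10200.

[14] V. Protasov. Extremal $L_p$-norms of linear operators and self-similar functions. Linear Algebra Appl. 428, 2008.

[15] Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. Ann. Inst. H. Poincaré Probab. Statist. 52, 2016.

## A Proof of Theorem 1

In A.1–A.3, $Q$ may be any finite number at least as large as the value in Definition 3. We write $X\lesssim Y$ if $X\le Q^{C}Y$ for an absolute constant $C$. We fix $p\in[\frac12,1)$ and assume
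$$B<n,\qquad\rho_p\ge1+1/Q. \tag{5}$$

Put $G_i=H_i/L$, $\Lambda=\eta L$ and $Y_i=Y_i(x)=-(\Lambda/B)G_ix\in E_i$. Then
$$A_Sx=x+\sum_{i\in S}Y_i .$$
The eigenvalues of $A_S$ lie in $[1-\Lambda,1]$. So (5) forces $\Lambda>2$, and hence $\|A_S\|\le\Lambda$.

For $x\in W$, write $x=\sum_ix^{(i)}$ with $x^{(i)}\in E_i$, and define
$$\nu(x)=\mathbb E_l|G_lx|,\qquad N(x)=\nu(x)+\sum_i\nu(x^{(i)}),\qquad\Phi_u(x)=\mathbb E_i\min\{1,u|G_ix|\}^p .$$
Let $\Phi=\Phi_\Lambda$. Both $\nu$ and $N$ are norms on $W$. By (2) with $y'=y$,
$$|y|/\kappa\le\nu(y)\le|y|\quad(y\in E_i),\qquad\text{and hence}\qquad|x|\le\kappa N(x). \tag{6}$$

The plan is as follows. The expected decrease of $N$ in a step is a tiny fraction of $\Phi$ (Lemma 1). The expected sum of $\Phi$ before $N$ doubles is bounded (Lemma 3). Therefore $N$ is very likely to double before it halves.

### A.1 The norm rarely decreases

**Lemma 1.** *If $N(x)\le2$, then $\mathbb E\big(N(x)-N(A_Sx)\big)_+\lesssim n^{-(1-p)/2}\,\Phi(x)$.*

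*Proof.* Let $x'=A_Sx$, $D_i=\nu(Y_i)$ and $\ell_i=\min\{D_i,\nu(x^{(i)})\}$. Only the components with $i\in S$ change. For these, the triangle inequality gives
$$\nu(x^{(i)}+Y_i)-\nu(x^{(i)})\ge D_i-2\ell_i .$$
Let $j\in S$ maximize $\ell_j$. The triangle inequality also gives both
$$\nu(x')-\nu(x)\ge-\sum_{i\in S}D_i\qquad\text{and}\qquad\nu(x')-\nu(x)\ge D_j-\sum_{i\in S\setminus j}D_i-2\nu(x).$$
Add the component bounds to each of these and use $D_j\ge\ell_j$. This gives
$$\begin{aligned}N(x)-N(x')&\le2\min\{\ell_j,\nu(x)\}+2\sum_{i\in S\setminus j}\ell_i\\&\le2\sum_{i\in S}\min\{\ell_i,\nu(x)\}+2\sum_{\{i,i'\}\subset S}\sqrt{\ell_i\ell_{i'}},\end{aligned}$$
where the last sum is over pairs of distinct indices. Hence
$$\mathbb E\big(N(x)-N(x')\big)_+\le2B\,\mathbb E_i\min\{\ell_i,\nu(x)\}+B^2\big(\mathbb E_i\sqrt{\ell_i}\big)^2. \tag{7}$$

We have $\sum_i\ell_i\le2$, $\ell_i\le\min\{2,\Lambda|G_ix|\}$ and $|G_ix|\le2\kappa$. With $\Phi=\Phi(x)$, these give
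$$\mathbb E_i\ell_i\le2/n,\qquad\mathbb E_i\ell_i^p\le2\Phi,\qquad\nu(x)\le2\kappa\Phi .$$
Since $\frac12\le p<1$, the last term of (7) is controlled by
$$\big(\mathbb E_i\sqrt{\ell_i}\big)^2\le(\mathbb E_i\ell_i^p)^{1/p}\le(\mathbb E_i\ell_i^p)(\mathbb E_i\ell_i)^{1-p}\le4n^{-(1-p)}\Phi .$$
For the other term,
$$\mathbb E_i\min\{\ell_i,\nu(x)\}\le\min\{2/n,\ \nu(x)^{1-p}\,\mathbb E_i\ell_i^p\}\lesssim\min\{1/n,\ \Phi^{2-p}\}\le n^{-(1-p)/2}\Phi .$$
The last step follows by treating $\Phi\le n^{-1/2}$ and $\Phi>n^{-1/2}$ separately. ∎

### A.2 Little movement is possible before the norm doubles

We first isolate one example from a batch.

**Lemma 2.** *Let $F:W\to[0,\infty)$ be subadditive, with $F(\theta x)\le F(x)$ for $|\theta|\le1$. Then*
$$\mathbb E_iF(Y_i(x))\le F(x)+(B+1)\,\mathbb EF(A_Sx).$$

*Proof.* Let $T$ be a uniform $(B+1)$-subset, and let $i$ be uniform in $T$. Direct expansion gives
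$$Y_i=\frac1B\sum_{j\in T\setminus i}A_{T\setminus j}\,x-\Big(1-\frac1B\Big)A_{T\setminus i}\,x-\frac xB .$$
So $F(Y_i)\le F(x)+\sum_{j\in T}F(A_{T\setminus j}x)$. Take expectations. ∎

**Lemma 3.** *Let $x_t=P_tx_0$ with $x_0\in W$. Let $\tau\ge1$ be a bounded stopping time such that $N(x_t)\le2$ for all $t<\tau$. Then $\mathbb E\sum_{t<\tau}\Phi(x_t)\lesssim1$.*

*Proof.* Put $R=2Q^3$. There are two cases.

**Case 1: $\Lambda<4R^2$.** In this case $\Lambda\lesssim1$ and $\rho_p\lesssim1$.

*Step 1: an eigenfunction.* For $\sigma>\rho_p$, let $V_\sigma(x)=\sum_{t\ge0}\sigma^{-t}\,\mathbb E|P_tx|^p$. This function is subadditive, and
$$V_\sigma(\theta x)=|\theta|^pV_\sigma(x),\qquad \mathbb EV_\sigma(A_Sx)=\sigma\big(V_\sigma(x)-|x|^p\big).$$
Let $b_\sigma$ be its maximum on the unit sphere. For an orthonormal basis $(e_j)$ of $W$, we have $\sum_j\mathbb E|P_te_j|^p\ge\mathbb E\|P_t\|^p\ge\rho_p^t$. So $b_\sigma\to\infty$ as $\sigma\downarrow\rho_p$.

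By subadditivity, the functions $V_\sigma/b_\sigma$ are uniformly $p$-Hölder. By Arzelà–Ascoli they have a subsequential limit $V$. It is nonnegative, continuous, subadditive, even and $p$-homogeneous, and it satisfies
$$\max_{|x|=1}V(x)=1,\qquad\mathbb EV(A_Sx)=\rho_pV(x).$$
Subadditivity gives $(\rho_p-1)V(x)\le B\,\mathbb E_iV(Y_i)$. Together with (5) and Lemma 2, this yields
$$V(x)\lesssim\mathbb E_iV(G_ix)\lesssim V(x). \tag{8}$$

*Step 2: $V$ detects every example.* Let $\mu_j=\max_{|x|=1}V(G_jx)$. The maximum is attained in $E_j$. By (8), $\mathbb E_j\mu_j\gtrsim1$. We claim that there is a unit vector $y_j\in E_j$ with
$$V(G_jx)\ge\frac{\mu_j}{k+2}\,|\langle y_j,x\rangle|^p\qquad(x\in W). \tag{9}$$
Both sides depend only on the orthogonal projection of $x$ onto $E_j$, and we may assume $\mu_j>0$.

Let $\mathcal D=\{x\in E_j:V(G_jx)\le1\}$. By Carathéodory's theorem and subadditivity, $V(G_j\,\cdot)\le k+1$ on the closed convex hull of $\mathcal D$. Some point of $E_j$ of length $\varrho=((k+2)/\mu_j)^{1/p}$ has value $k+2$, so it lies outside this hull. Separating it from the hull, which is symmetric, gives a unit $y_j\in E_j$ with $|\langle y_j,\cdot\rangle|\le\varrho$ on $\mathcal D$. Homogeneity gives (9).

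Now let $y\in E_i$ be a unit vector. Apply (8) twice, then (9), and then (2):
$$V(y)\gtrsim\mathbb E_j\mathbb E_lV(G_jG_ly)\gtrsim\mathbb E_j\big[\mu_j\,\mathbb E_l|\langle y_j,G_ly\rangle|^p\big]\ge\frac{\mathbb E_j\mu_j}\kappa\gtrsim1 .$$
We used $u^p\ge u$ on $[0,1]$. Since $G_ix\in E_i$, it follows that
$$V(x)\gtrsim\mathbb E_iV(G_ix)\gtrsim\mathbb E_i|G_ix|^p\gtrsim\Phi(x).$$

*Step 3: stopping.* Optional stopping and (6) give
$$(\rho_p-1)\,\mathbb E\sum_{t<\tau}V(x_t)=\mathbb EV(x_\tau)-V(x_0)\le(2\kappa\Lambda)^p\lesssim1 .$$
With (5) and Step 2, this settles Case 1.

**Case 2: $\Lambda\ge4R^2$.** Let $Z_u=\mathbb E\sum_{t<\tau}\Phi_u(x_t)$. It is finite and nondecreasing in $u$.

The function $v\mapsto\min\{1,uv\}^p$ is concave and vanishes at zero. Since $|G_ly|\le|y|$, (6) gives
$$\Phi_u(y)\ge\kappa^{-1}\min\{1,u|y|\}^p\qquad(y\in E_i).$$
Hence $\mathbb E_i\Phi_u(Y_i(x))\ge\Phi_{u\Lambda}(x)/(\kappa B)$. Apply Lemma 2 to $\Phi_u$ and sum over $t<\tau$. Since $\Phi_u\le1$, shifting the sum by one step adds at most one. Therefore
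$$Z_{u\Lambda}\le\kappa B(B+2)(Z_u+1)\le R(Z_u+1). \tag{10}$$

Let $u_0=1/(2\kappa)$. For $t<\tau$ we have $u_0|x_t|\le1$, so $Z_u=(u/u_0)^pZ_{u_0}$ for $u\le u_0$. Take $u=u_0/(4R^2)$. Then $u\Lambda\ge u_0$ and $Z_u\le Z_{u_0}/(2R)$. So (10) gives $Z_{u_0}\le\frac12Z_{u_0}+R$, that is, $Z_{u_0}\le2R$.

Finally, $Z_1\le2\kappa Z_{u_0}\lesssim1$, and (10) with $u=1$ gives $Z_\Lambda\lesssim1$. ∎

### A.3 Logarithmic growth

**Proposition 2.** *There is an absolute $C_0\ge1$ with the following property. If $n^{1-p}\ge Q^{C_0}$ and $\rho_p\ge1+1/Q$, then every nonzero $x\in W$ admits a bounded stopping time $\tau$ with*
$$\mathbb E\log N(P_\tau x)>\log N(x).$$

*Proof.* The hypotheses imply (5). Normalize $N(x)=1$, put $x_t=P_tx$, and let $\tau$ be the first time that $N(x_t)\notin(\frac12,2)$.

Lemma 3 for $\tau\wedge m$ and monotone convergence give $\mathbb E\sum_{t<\tau}\Phi(x_t)\lesssim1$. The function $\Phi$ has a positive minimum on $\{\frac12\le N\le2\}$, so $\tau<\infty$ almost surely.

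If $N(x_\tau)\le\frac12$, the decreases of $N$ up to time $\tau$ add up to at least $\frac12$. By Lemma 1 and Markov's inequality,
$$\pi:=\mathbb P\big(N(x_\tau)\le\tfrac12\big)\lesssim n^{-(1-p)/2}.$$

It remains to bound the last step. This is where $\omega$ enters. Some $S$ has $\|A_S\|\ge\Lambda/B-1$, so $\Lambda\le2Qe^Q$. For any $z\in W$ and $z'=A_Sz$, we have $|z|\le e^Q|z'|\le Qe^QN(z')$. Therefore
$$N(z)\le N(z')+2\sum_{i\in S}\nu(Y_i(z))\le N(z')+2\Lambda|z|\le e^{5Q}N(z').$$
It follows that
$$\mathbb E\log N(x_\tau)\ge(1-\pi)\log2-\pi(5Q+1).$$
This is positive when $C_0$ is large enough. The variables $\log N(x_{\tau\wedge m})$ are uniformly bounded, so $\tau\wedge m$ works for large $m$. ∎

### A.4 The nonlinear dynamics

Call an adapted sequence $(y_t)$ in $W$ an *$\epsilon$-orbit* if $|y_{t+1}-A_{S_{t+1}}y_t|\le\epsilon|y_t|$ for all $t$.

**Lemma 4.** *Suppose the $A_S$ are invertible and the conclusion of Proposition 2 holds. Then, for small $\epsilon$, every $\epsilon$-orbit with $y_0\ne0$ satisfies $\liminf_t\frac1t\log|y_t|>0$ almost surely.*

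*Proof.* For a bounded stopping rule $\tau$, the matrix $P_\tau$ takes finitely many invertible values. So $\mathbb E\log N(P_\tau x)$ is continuous in $x\neq0$. By compactness, there are $\beta>0$ and finitely many rules, with values in some $\{1,\dots,m\}$, such that each $x\ne0$ satisfies
$$\mathbb E\log N(P_\tau x)\ge\log N(x)+2\beta$$
for one of them.

Take $\epsilon$ so small that, over any $m$ or fewer steps, $\log N$ along an $\epsilon$-orbit differs by at most $\beta$ from its value along the linear orbit with the same starting point. Apply the rules in succession, each time using the first one suited to the current point. The resulting increments of $\log N$ are bounded and have conditional means at least $\beta$. Each takes at most $m$ steps. The strong law for bounded martingale differences finishes the proof. ∎

Let $J^+$ be the pseudo-inverse of $J$, and put $y(x)=J^+r(x)\in W$. Since $J$ is onto, $r_i(x)=J_iy(x)$. As $x\to x^*$,
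$$\nabla f_i(x)=Dr_i(x)^\top r_i(x)=H_iy(x)+o(|y(x)|).$$
Let $x'$ be the SGD update of $x$ with batch $S$. Then $y(x')-y(x)=J^+(J+o(1))(x'-x)$, and $J^+J$ is the identity on $W$. Hence
$$y(x')=A_Sy(x)+o(|y(x)|).$$
So, for each $\epsilon>0$ and each sufficiently small ball $U$ around $x^*$, the sequence $y_t=y(x_t)$ is an $\epsilon$-orbit until SGD leaves $U$. After that time we continue it linearly.

**Proof of (a).** Choose $T$ with $\mathbb E\|P_T\|\le\frac14$. For small $\epsilon$, every $\epsilon$-orbit satisfies $\mathbb E|y_{t+T}|\le\frac12\mathbb E|y_t|$. Thus $\mathbb E\sum_t|y_t|=O(|y_0|)$.

Inside $U$ we have $|x_{t+1}-x_t|=O(|y_t|)$. By Markov's inequality, the probability of leaving $U$ tends to zero as $x_0\to x^*$. Almost every path that stays in $U$ has finite length and $y_t\to0$, so it converges to a zero of $f$. This argument does not use $Q$.

**Proof of (c).** Let $c=1/(2C_0)$. Apply Proposition 2 with $n^{c(1-p)}$ in place of $Q$. Lemma 4 gives exponential growth of $P_tx$. It also gives $|y_t|\to\infty$ whenever $f(x_0)>0$. Since $y$ is bounded on $U$, SGD leaves $U$ almost surely.

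**Proof of (b).** Take $p=1-C_0\log Q/\log n$, which lies in $[\frac12,1)$. If $\rho_p\ge1+1/Q$, then Proposition 2 and Lemma 4 apply as in (c). Suppose instead that $\rho_p<1+1/Q$.

Since $\mathbb EP_t=(I-\eta H)^t$, we have $\eta a\le1+\rho_1\le2\rho_1$. By (2), $L\le\kappa a$. Hence $\|A_S\|\le\max\{1,\eta L\}\le2\kappa\rho_1$, and so
$$\rho_1\le\rho_p\,(2\kappa\rho_1)^{1-p}.$$
Using $p\ge\frac12$ and $Q\ge\max\{2,\log n\}$, we obtain
$$\log\rho_1\le\frac2Q+2(1-p)\log(2\kappa)\le(5+2C_0)\frac{\log(2\kappa)\log Q}{\log n}.$$
With $C=5+2C_0$, this contradicts $\rho_1>1+\delta$. ∎

## B Proof of Theorem 2

Extend $A_S=I-\eta H_S$ to all of $\mathbb R^d$. It is the identity on $W^\perp$.

**Lemma 5.** *If $X\in\mathbb R^{d\times m}$ has orthonormal columns, then*
$$\mathbb E\operatorname{tr}|X^\top A_SX|\le m\max\{1,\rho_1\}.$$

*Proof.* Choose a symmetric orthogonal matrix $O_S$ with $X^\top A_SX\,O_S=|X^\top A_SX|$. The operator $\mathcal TZ=\mathbb E[A_SZO_S]$ on $\mathbb R^{d\times m}$ is self-adjoint for the Frobenius inner product. Its powers are
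$$\mathcal T^tZ=\mathbb E[P_tZO_{S_1}\cdots O_{S_t}].$$
So $\|\mathcal T\|^t=\|\mathcal T^t\|\le1+\mathbb E\big\|P_t|_W\big\|$, and $\|\mathcal T\|\le\max\{1,\rho_1\}$. Finally, $\langle X,\mathcal TX\rangle=\mathbb E\operatorname{tr}|X^\top A_SX|$ and $\|X\|_F^2=m$. ∎

Consider the over-parameterized minima with $Q\le n^c$ and $\rho_1>1+\delta$. By Theorem 1, each has an open neighborhood as in the definition of a repelling minimum. Countably many of these neighborhoods cover all such minima.

A run converging to one of these minima stays in one of the neighborhoods from some time $t$ on. By the Markov property and a countable union, this has probability zero unless $f(x_t)=0$. In that case $x_t$ is a fixed point, so the run has landed on its limit. This proves $\rho_1\le1+\delta$.

Lemma 5 with $m=1$ gives (3). For (4), let the columns of $X$ be the top $m$ eigenvectors of $H$. The matrix $X^\top H_SX$ is positive semidefinite and has rank at most $\min\{m,kB\}$. Applying $|1-u|\ge u-1$ to the nonzero eigenvalues of $\eta X^\top H_SX$ gives
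$$\operatorname{tr}|X^\top A_SX|\ge m+\eta\operatorname{tr}(X^\top H_SX)-2\min\{m,kB\}.$$
Take expectations and apply Lemma 5.

Finally, let $r$ be analytic. We may assume that some over-parameterized minimum has $\omega<\infty$. Each update map then has a nonzero Jacobian determinant at that point, and hence almost everywhere. So preimages of null sets are null, and every $x_t$ has a density. The zero set of the nonconstant analytic function $f$ is null, so landing has probability zero. ∎

## C The Model with Private Parameters

In (1), the residual gradients $g_i=(\sqrt{a_i},\sqrt\varepsilon\,e_i)$ are linearly independent. The dynamics is exactly linear.

**Proof of Proposition 1(b).** All $K_{ij}$ lie in $[1/\chi,\chi+1]$, and $|1-K_{ii}|\ge1/(2\chi)$. So $\kappa$ and $\omega$ are bounded in terms of $\chi$. For large $n$ this gives $Q=\log n$ and $\delta\le C_\chi\log\log n/\log n$. Lemma 5, applied to the $z$-axis, gives $M\le\max\{1,\rho_1\}$. Now use Theorem 1(b). ∎

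**Proof of Proposition 1(a).** Write a point of $W$ as $\sum_ib_ig_i$, so that $z=\sum_i\sqrt{a_i}\,b_i$. A step on example $i$ changes only $b_i$, and
$$b_i'=b_i-\sqrt{a_i}\,z-\varepsilon b_i,\qquad z'=(1-a_i)z-\varepsilon\sqrt{a_i}\,b_i .$$
Let $y$ be the projection of $b$ orthogonal to the vector $(\sqrt{a_i})_i$. In this proof, constants $C$ may depend on $n$ and the $a_i$, but not on $\varepsilon\le1$. We have
$$\mathbb Ey'=(1-\varepsilon/n)\,y,\qquad|b|\le C(|y|+|z|),\qquad|y'-y|\le C(|z|+\varepsilon|y|).$$

Since $M<1$, we can choose $q\in(1,2]$ and $\theta<1$ with $\mathbb E_i|1-a_i|^q<\theta$. The gradient of $|\cdot|^q$ is $(q-1)$-Hölder, so
$$|y+h|^q\le|y|^q+q|y|^{q-2}\langle y,h\rangle+C|h|^q .$$
For small $\varepsilon$ it follows that
$$\mathbb E|y'|^q\le(1-q\varepsilon/n+C\varepsilon^q)|y|^q+C|z|^q,\qquad\mathbb E|z'|^q\le\theta|z|^q+C\varepsilon^q|y|^q .$$
Put $\Psi=|y|^q+\frac{2C}{1-\theta}|z|^q$. Because $q>1$, we get $\mathbb E\Psi'\le(1-\varepsilon/n)\Psi$ for small $\varepsilon$. Thus $\rho_1\le\rho_q^{1/q}<1$, and $\sum_t\|P_t\|<\infty$ almost surely. ∎

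**No exponent above one is forced.** Fix $q>1$. Choose $1<\mu'<\mu<2$ with $(\mu')^q>2$, and choose $0<\beta<2-\mu$. For even $n$, let half of the $a_i$ equal $1+\mu$ and half equal $1-\beta$. Then $M<1$, so the minimum is attracting for small $\varepsilon$. The constants $\kappa$ and $\omega$ are bounded independently of $n$.

Let $D=4/(\mu'-1)$ and consider the cone $\|b\|_1\le D|z|$. It contains $e_i$ whenever $a_i=1+\mu$. Inside the cone, and for small $\varepsilon$, a step on such an example gives
$$|z'|\ge(\mu-2\varepsilon D)|z|\ge\mu'|z|,\qquad\|b'\|_1\le\big((1+\varepsilon)D+2\big)|z|\le D|z'| .$$
So these steps preserve the cone. The first $t$ steps are all of this kind with probability $2^{-t}$. Hence $\rho_q\ge(\mu')^q/2>1$, uniformly in $n$. ∎
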